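# Free-steering relaxation methods with small nonsummable errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study dual coordinate ascent for strictly convex, possibly nonseparable and nondifferentiable, costs and linear constraints. Kiwiel proved convergence when each constraint is merely relaxed infinitely often. We show that convergence survives errors in the residuals that tend to zero arbitrarily slowly, provided they stay below a threshold. This threshold depends on the problem and the initial dual value, but not on the order of relaxation. The cost may be any B-function, with a continuity condition if only one point is feasible. It may also be essentially strictly convex with an open conjugate domain, under a relative interior condition. Small persistent errors yield a small final error after a number of sweeps that is independent of their lengths. For costs that are smooth and strongly convex near an interior solution, the final error is proportional to the residual errors and the rate per sweep is linear. Without a threshold, errors of order $(\ln k)/k$ can cause divergence.

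**Key words.** Convex programming, relaxation methods, dual coordinate ascent, B-functions, nonsummable errors, linear convergence.

## 1 Introduction

This paper concerns the problem

$$\text{minimize } f(x)\quad\text{subject to } Ax\le b, \tag{1.1}$$

where $f:\mathbb R^n\to(-\infty,\infty]$ is closed and essentially strictly convex, $A$ is an $m\times n$ matrix and $b\in\mathbb R^m$. Relaxation methods solve its dual by adjusting one multiplier, or one block of multipliers, at a time. Examples are the methods of Hildreth [Hil57] and Bregman [Bre67, CeL81]; see also [TsB91]. The order is *free-steering* if every constraint is chosen infinitely often, with no bound on the waiting times.

In practice residuals are known only approximately. The vector $b$ may be a running sample average, or the subproblems may be stopped at an absolute tolerance. The resulting errors need not be summable. An error $\varepsilon$ in a step of length $t$ may lower the dual value by $\varepsilon t$. Under free steering, arbitrarily many such steps may separate two visits to a violated constraint, and the multipliers may be unbounded.

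Three lines of earlier work are relevant. First, Kiwiel [Kiw97, Thms 3.12, 5.4, 6.3] proved free-steering convergence for general costs. He allows relative errors in the linesearch, but needs exact residuals and dual ascent at every step. Related results for exact projections appear in [BaB97, HuD97]. Second, linear rates are known for almost cyclic, greedy and random orders [LuT92, KoS21]; for unrestricted products of relaxed orthogonal projections onto subspaces see [GuT19]. Third, Euclidean projections onto inconsistent linear constraints stay bounded in any order [ADW84, Mes96, BaT25], and perturbed versions are treated in [ReC26]. We know of no convergence theorem for general B-functions that permits both free steering and nonsummable errors.

Under Assumption 2.2 below we prove the following.

1. Errors below a threshold may tend to zero at any rate without destroying convergence of the primal iterates or the dual values. A prescribed accuracy is attained, and then kept, after a fixed number of sweeps if the errors are small enough. The constants do not depend on the order (Theorem 3.8).
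2. For vanishing errors, no threshold is needed in two special cases (Theorem 4.1), or if a restart rule is added (Corollary 4.2). In general it is needed (Example 4.3).
3. Suppose that $\nabla f$ is Lipschitz and strongly monotone near an interior solution, and that the errors are at most a small $\varepsilon$. Then the primal error after $N$ sweeps of arbitrary lengths is $O(\lambda^N+\varepsilon)$, where $\lambda<1$ (Theorem 5.1).

Assumption 2.2 covers every case in which the three theorems of [Kiw97] give convergence of the dual values. It omits one degenerate case in which [Kiw97, Thm 3.12] gives primal convergence only. In that case our theorem is false (Example 6.1).

The proofs replace the dual function by a merit function that remains monotone in spite of the errors. It is the minimum of all partial maxima of the dual function, shifted by widely separated constants. Its recursive construction is akin to the inductions in [ADW84, Mes96]. A minimum of affine functions with separated offsets serves as a barrier for reaction networks in [OAI26].

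In §2 we state the assumptions and the method. The main theorem is proved in §3. Large initial errors are discussed in §4, and rates in §5. Further remarks are collected in §6, and one technical proof is deferred to the Appendix.

We use the terminology of [Roc70]. The Euclidean norm is $|\cdot|$, the rows of $A$ are $a^i$, the coordinate vectors are $e^i$, and $1{:}m$ stands for $1,\dots,m$. We write $C_f$ for the effective domain of $f$, $P=\mathbb R^m_+$ and $X=\{x\in C_f:Ax\le b\}$. By *Hoffman's bound* [Hof52] we mean the following fact. The distance from a point to the solution set of a consistent system of linear equations and inequalities is at most a constant times the largest violation, and the constant depends only on the matrix.

## 2 B-functions and the perturbed algorithm

For $z\in C_f$ and $x\in\operatorname{dom}\partial f$, let $D^\flat(z,x)$ and $D^\sharp(z,x)$ be the infimum and supremum of $f(z)-f(x)-\langle y,z-x\rangle$ over $y\in\partial f(x)$.

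**Definition 2.1** ([Kiw97]). A closed proper convex function $f$ is a *B-function* if:

(a) it is strictly convex on $C_f$;

(b) it is continuous on $C_f$;

(c) the set $\{x\in\operatorname{dom}\partial f:D^\flat(z,x)\le\alpha\}$ is bounded for all $z\in C_f$ and $\alpha\in\mathbb R$;

(d) $D^\sharp(\bar x,x^\nu)\to0$ whenever a sequence $\{x^\nu\}$ in such a set converges to $\bar x\in C_f\setminus\{z\}$.

We call $f$ *D-continuous at* $z\in C_f$ if $D^\sharp(z,x^\nu)\to0$ whenever $x^\nu\in\operatorname{dom}\partial f$ and $x^\nu\to z$.

**Assumption 2.2.** The function $f$ is closed proper convex, $X\ne\emptyset$, and $-A^Tp\in\operatorname{im}\partial f$ for some $p\in P$. Moreover, at least one of the following holds.

(A) $f$ is a B-function, and if $X$ is a single point, then $f$ is D-continuous there.

(B) $f$ is essentially strictly convex, $C_{f^*}$ is open, and $X\cap\operatorname{ri}C_f\ne\emptyset$.

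This assumption is in force through §5. The proof of [Kiw97, Thm 3.12(b)] shows that each of its conditions (i)–(iv) implies (A). Assumption 5.1 of [Kiw97] implies (B), by the discussion following it and [Kiw97, Thm 5.4(a)].

Assumption 6.1 of [Kiw97] also implies (B), because conditions (a) and (c) force $C_{f^*}$ to be open. Indeed, suppose $f^*$ were finite at a boundary point of its domain, and let $y$ approach that point along a segment from the interior. Then $|\nabla f^*(y)|\to\infty$, while $D^\flat(z,\nabla f^*(y))\le f(z)+f^*(y)-\langle y,z\rangle$ stays bounded.

The dual problem is to maximize $q(p)=-f^*(-A^Tp)-\langle p,b\rangle$ over $P$. Weak duality gives $q^*:=\sup_Pq\le\inf_Xf<\infty$. We use the following facts from [Kiw97, Lemma 2.9]. The function $-q$ is closed, convex and essentially smooth. The interior of its domain is

$$\Omega=\{p:-A^Tp\in\operatorname{im}\partial f\},\qquad\text{where }\operatorname{im}\partial f=\operatorname{int}C_{f^*}.$$

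On $\Omega$ the map $x(p)=\nabla f^*(-A^Tp)$ is continuous, $-A^Tp\in\partial f(x(p))$, and

$$r(p):=\nabla q(p)=Ax(p)-b.$$

For $z\in C_f$ and $p\in\Omega$, put

$$D(z,p)=f(z)+\langle p,Az-b\rangle-q(p)=f(z)-f(x(p))+\langle A^Tp,z-x(p)\rangle. \tag{2.1}$$

Then $0\le D^\flat(z,x(p))\le D(z,p)\le D^\sharp(z,x(p))$.

The level sets $L(\alpha)=\{p\in P\cap\Omega:q(p)\ge\alpha\}$ may be unbounded. The next property is our substitute for compactness.

**Definition 2.3.** A set $S\subset P\cap\Omega$ is *tame* if every sequence in $S$ has a subsequence $\{p^\nu\}$ such that, for some $\bar x\in C_f$:

(i) $D(\bar x,p^\nu)\to0$;

(ii) whenever $d^\nu\to0$, we have $p^\nu+d^\nu\in\Omega$ for large $\nu$ and $x(p^\nu+d^\nu)\to\bar x$.

Let $\Pi$ be the orthogonal projector onto the subspace parallel to the affine hull of $C_f$. The next lemma is proved in the Appendix.

**Lemma 2.4.** (a) *Every level set $L(\alpha)$ is tame.*

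(b) *Under (B), the sets $\{p\in P\cap\Omega:|x(p)|\le j,\ |\Pi A^Tp|\le j\}$, $j\ge1$, are tame, and every level set lies in one of them.*

(c) *If $f$ is a B-function that is D-continuous at all points of $C_f$, the same holds for the sets $\{p\in P\cap\Omega:|x(p)|\le j,\ f(x(p))\le j\}$.*

At iteration $k$, the method below works with $b+\xi^k$ in place of $b$. The errors $\xi^k\in\mathbb R^m$ may depend on the iterates in any way. We write

$$\varepsilon_k=|\xi^k|_\infty,\qquad \tilde r^k(p)=r(p)-\xi^k,\qquad x^k=x(p^k).$$

**Algorithm 2.5.**

*Step 0 (Initiation).* Fix $\theta\in(0,1)$, $\kappa\in(0,1]$ and $p^1\in P\cap\Omega$. Let $k=1$.

*Step 1 (Block selection).* Pick a nonempty set $I^k\subset\{1{:}m\}$.

*Step 2 (Relaxation).* Find $p^{k+1}\in P\cap\Omega$ that agrees with $p^k$ outside $I^k$ and satisfies one of the following conditions.

(E) $\min\{p_i^{k+1},-\tilde r_i^k(p^{k+1})\}=0$ for all $i\in I^k$.

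(L) $I^k=\{i\}$ and, with $t_k=p_i^{k+1}-p_i^k$,

$$|\tilde r_i^k(p^{k+1})|\le\theta|\tilde r_i^k(p^k)|, \tag{2.2}$$

$$q(p^{k+1})-q(p^k)-\xi_i^kt_k\ge\kappa|t_k\tilde r_i^k(p^{k+1})|. \tag{2.3}$$

*Step 3.* Replace $k$ by $k+1$ and return to Step 1.

A *run* is an infinite sequence generated in this way. Two special cases should be noted.

First, the linesearch of [Kiw97, Algorithm 2.10], applied with right side $b+\xi^k$, is covered. In the notation of that paper, take $\theta=\max\{1-\omega_{\min},\omega_{\max}-1\}$ and $\kappa=\kappa_D$. Its trivial steps, and its steps with $\omega_k<\omega_{\min}$, satisfy (E). The other steps satisfy (2.2). To check (2.3), note that its left side equals $D(x^{k+1},p^k)+t_k\tilde r_i^k(p^{k+1})$. Thus (2.3) is automatic if the second term is nonnegative. Otherwise Kiwiel's overrelaxation test makes this sum at least $\kappa D(x^{k+1},p^k)\ge0$. Hence $D(x^{k+1},p^k)\ge|t_k\tilde r_i^k(p^{k+1})|$, and (2.3) follows.

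Second, a block subproblem may be stopped at an absolute tolerance $\varepsilon$, with no ascent test. Suppose that $r_i(p^{k+1})\le\varepsilon$ for all $i\in I^k$, and $r_i(p^{k+1})\ge-\varepsilon$ for those $i\in I^k$ with $p_i^{k+1}>0$. Then (E) holds for some $\xi^k$ with $\varepsilon_k\le\varepsilon$.

A *sweep* is a string of consecutive iterations whose blocks cover $\{1{:}m\}$. Let $N_k$ be the largest number of disjoint sweeps among iterations $1,\dots,k-1$. We assume free steering throughout:

**Assumption 2.6.** $N_k\to\infty$.

## 3 Convergence

For $p\in P\cap\Omega$ and $I\subset\{1{:}m\}$, define the *slice* $P_I(p)=\{p'\in P:p_i'=p_i\ \forall i\notin I\}$, and let

$$Q_I(p)=\sup_{P_I(p)}q,\qquad G_I(p)=Q_I(p)-q(p),\qquad R_I(p)=\max_{i\in I}|\min\{p_i,-r_i(p)\}|,$$

with $R_\emptyset=0$. Thus $G_I$ is the gain available from the block $I$, and $R_I$ is its optimality residual. A step inside $I$ leaves $Q_I$ unchanged, however large its error.

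We call $\psi:(0,\infty)\to(0,\infty)$ a *modulus* for $S\subset P\cap\Omega$ if, for all $p\in S$, $\gamma>0$, $I$ and $d$,

$$R_I(p)\le\psi(\gamma)\ \Longrightarrow\ G_I(p)\le\gamma, \tag{3.1}$$

$$|d|\le\psi(\gamma)\ \Longrightarrow\ p+d\in\Omega\ \text{ and }\ |r(p+d)-r(p)|_\infty\le\gamma. \tag{3.2}$$

Condition (3.1) is a version, uniform over slices, of the good asymptotic behavior studied in [AuC89].

**Lemma 3.1.** *Every tame set has a modulus.*

*Proof.* Let $z\in C_f$ satisfy the constraints in $I$. For $p'\in P_I(p)$,

$$q(p')\le f(z)+\langle p',Az-b\rangle\le f(z)+\sum_{i\notin I}p_i(\langle a^i,z\rangle-b_i).$$

By (2.1), this gives

$$G_I(p)\le D(z,p)+\sum_{i\in I}p_i(b_i-\langle a^i,z\rangle). \tag{3.3}$$

Suppose that for some $\gamma$ no value $\psi(\gamma)$ satisfies (3.1). Then there are a fixed $I$ and points $p^\nu\in S$ with $R_I(p^\nu)\to0$ and $G_I(p^\nu)>\gamma$. Pass to a subsequence as in Definition 2.3. Since $r(p^\nu)\to A\bar x-b$,

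$$\langle a^i,\bar x\rangle\le b_i\quad\text{and}\quad p_i^\nu(b_i-\langle a^i,\bar x\rangle)\to0\qquad\forall i\in I. \tag{3.4}$$

Now (3.3) with $z=\bar x$ gives $G_I(p^\nu)\to0$, a contradiction. Likewise, failure of (3.2) would give sequences $p^\nu\in S$ and $d^\nu\to0$ contradicting Definition 2.3(ii). ∎

Given a modulus $\psi$, let

$$c(\gamma)=\frac{\kappa\gamma}{4}\min\{\gamma,\ \psi(\gamma/2),\ \psi((1-\theta)\gamma/4)\}.$$

**Lemma 3.2.** *Let $\psi$ be a modulus for $S$, and let $\gamma>0$.*

(a) *If $p\in S$ and $R_I(p)\ge\gamma$, then $G_I(p)\ge c(\gamma)$.*

(b) *If $p^k\in S$, $\varepsilon_k\le\kappa\gamma/4$ and $R_{I^k}(p^{k+1})\ge\gamma$, then $q(p^{k+1})\ge q(p^k)+c(\gamma)$.*

*Proof.* (a) For some $i\in I$, either $r_i(p)\ge\gamma$, or $r_i(p)\le-\gamma$ and $p_i\ge\gamma$. Move $p_i$ in the ascent direction by $\min\{\gamma,\psi(\gamma/2)\}$. This move stays in $P$, and by (3.2) the slope of $q$ along it is at least $\gamma/2$.

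(b) Condition (E) would give $R_{I^k}(p^{k+1})\le\varepsilon_k<\gamma$. So (L) holds, and $|\tilde r_i^k(p^{k+1})|\ge\gamma-\varepsilon_k\ge\gamma/2$. By (2.2),

$$|r_i(p^{k+1})-r_i(p^k)|\ge(1-\theta)|\tilde r_i^k(p^k)|\ge(1-\theta)\gamma/2.$$

Hence $|t_k|>\psi((1-\theta)\gamma/4)$ by (3.2). Finally, (2.3) gives

$$q(p^{k+1})-q(p^k)\ge|t_k|(\kappa\gamma/2-\varepsilon_k)\ge c(\gamma).\qquad∎$$

**Lemma 3.3.** *Problem (1.1) has a unique solution $x^*$, and $f(x^*)=q^*$. If $p^\nu\in P\cap\Omega$ and $q(p^\nu)\to q^*$, then $x(p^\nu)\to x^*$.*

*Proof.* Such sequences exist by concavity, since $P\cap\Omega\ne\emptyset$. Each lies in a level set, which has a modulus by Lemmas 2.4 and 3.1. For $I=\{1{:}m\}$ we have $G_I(p^\nu)\to0$, so $R_I(p^\nu)\to0$ by Lemma 3.2(a).

Along any subsequence as in Definition 2.3, (3.4) and (2.1) give $\bar x\in X$ and $f(\bar x)=q^*$. Thus $\bar x$ is optimal, and it remains to prove uniqueness. Under (A) this follows from strict convexity. Under (B) there is a Kuhn–Tucker vector $p^*$ [Roc70, Thm 28.2], and every solution equals $x(p^*)$. ∎

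The remaining lemmas and Proposition 3.7 use only the following facts about $q$: the function $-q$ is closed, convex, essentially smooth and bounded below on $P$. We first examine steps that lower $q$.

**Lemma 3.4.** *If $q(p^{k+1})<q(p^k)$, then $p^{k+1}$ maximizes $q-\langle\xi,\cdot\rangle$ over $P_{I^k}(p^k)$ for some $\xi$ with $|\xi|_\infty\le2\varepsilon_k/\kappa$.*

*Proof.* In case (E), take $\xi=\xi^k$. In case (L), (2.3) gives $\kappa|\tilde r_i^k(p^{k+1})|<\varepsilon_k$, so we may take $\xi=r_i(p^{k+1})e^i$. ∎

**Lemma 3.5.** *Let $\psi$ be a modulus for $L(\alpha)$. If $q(p^k)\ge\alpha+1$ and $\varepsilon_k\le\kappa\psi(1/2)/4$, then $p^{k+1}\in L(\alpha)$.*

*Proof.* Suppose that $q(p^{k+1})<\alpha$. Take $\xi$ from Lemma 3.4, so that $|\xi|_\infty\le\psi(1/2)/2$. For $\delta>0$ and $\tau\in[0,1]$, let $u(\tau)=(1-\tau)p^k+\tau p^{k+1}$ and

$$\pi(\tau)=\arg\max\{q(p)-\tau\langle\xi,p\rangle-\delta|p-u(\tau)|^2:\ p\in P_{I^k}(p^k)\}.$$

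This is a fixed proximal map evaluated at a point that depends continuously on $\tau$. Hence $\pi$ is well defined and continuous. The slice meets $\Omega$ and $-q$ is essentially smooth, so $\pi(\tau)\in\Omega$ [Roc70, Thms 23.8, 26.1]. Also, $q(\pi(0))\ge q(p^k)$ and $\pi(1)=p^{k+1}$.

Both $q$ and $q-\langle\xi,\cdot\rangle$ are bounded above on the slice and bounded on the segment $[p^k,p^{k+1}]$. Comparing $\pi(\tau)$ with $u(\tau)$ therefore gives $\delta|\pi(\tau)-u(\tau)|^2\le C$, with $C$ independent of $\tau$ and $\delta$. For small $\delta$, the optimality conditions yield

$$R_{I^k}(\pi(\tau))\le|\xi|_\infty+2\sqrt{C\delta}\le\psi(1/2)\qquad\forall\tau\in[0,1].$$

Choose $\tau$ with $q(\pi(\tau))=\alpha$. Then $G_{I^k}(\pi(\tau))\le1/2$ by (3.1). But the slice contains $p^k$, so $G_{I^k}(\pi(\tau))\ge1$, a contradiction. ∎

We now construct the merit function. Given a modulus $\psi$ and $\beta\in(0,1]$, put $\beta_m=\beta$. For $j=m-1,\dots,0$, define

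$$\gamma_j=\psi(\beta_{j+1}/2),\qquad\beta_j=\min\{\beta_{j+1}/4,\ c(\gamma_j)\},$$

and let

$$\bar\varepsilon=\frac\kappa4\min\{\gamma_0,\dots,\gamma_{m-1},\psi(1/2)\}. \tag{3.5}$$

These positive numbers depend only on $\psi,\beta,m,\theta,\kappa$. Set

$$W_I(p)=Q_I(p)-\beta_{|I|},\qquad W(p)=\min_{I\subset\{1:m\}}W_I(p).$$

Since $Q_I\ge q=Q_\emptyset$, we have

$$q-\beta\le W\le q-\beta_0. \tag{3.6}$$

**Lemma 3.6.** *Let $\psi$ be a modulus for $S$. Suppose that $p^k,p^{k+1}\in S$ and $\varepsilon_k\le\bar\varepsilon$. Then $W(p^{k+1})\ge W(p^k)$, and*

$$W_I(p^{k+1})\ge W(p^k)+\beta_0\qquad\text{whenever }I^k\not\subset I. \tag{3.7}$$

*Proof.* Write $p=p^{k+1}$. We first prove (3.7) under the extra hypothesis

$$W_I(p)<W(p)+\beta_0. \tag{3.8}$$

Let $j=|I|$ and $K=I\cup I^k$, so that $|K|\ge j+1$. By (3.8) and (3.6), $G_I(p)<\beta_j\le c(\gamma_j)$. Hence $R_I(p)<\gamma_j$ by Lemma 3.2(a). By (3.8) and $W\le W_K$,

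$$G_K(p)>\beta_{|K|}-\beta_j-\beta_0\ge\beta_{j+1}/2.$$

Hence $R_K(p)>\gamma_j$ by (3.1). The two residual estimates force $R_{I^k}(p)>\gamma_j$. Lemma 3.2(b) and (3.6) now give

$$W_I(p)\ge q(p)-\beta_j\ge q(p^k)\ge W(p^k)+\beta_0.$$

Next, let $I$ attain the minimum defining $W(p)$. If $I^k\subset I$, then $W(p)=W_I(p^k)\ge W(p^k)$. Otherwise the case just proved applies. In both cases $W(p)\ge W(p^k)$. This inequality also gives (3.7) when (3.8) fails. ∎

**Proposition 3.7.** *Let $\psi$ be a modulus for $S$, let $\beta\in(0,1]$, and let $\varepsilon_k\le\bar\varepsilon$ for all $k$, with $\bar\varepsilon$ given by (3.5). Suppose that $S$ contains either all the iterates or the set $L(q(p^1)-2)$. Then $q(p^k)\ge q(p^1)-\beta$ for all $k$, and*

$$q(p^k)\ge q^*-\beta\qquad\text{whenever }N_k>(q^*-q(p^1)+1)/\beta_0.$$

*Proof.* In the second case the iterates also stay in $S$. Indeed, if $p^1,\dots,p^k\in S$, then Lemma 3.6 and (3.6) give

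$$q(p^k)\ge W(p^k)\ge W(p^1)\ge q(p^1)-\beta\ge q(p^1)-1,$$

so $p^{k+1}\in S$ by Lemma 3.5. Thus in both cases $\{W(p^k)\}$ is nondecreasing and the first assertion holds.

Consider a sweep consisting of iterations $h,\dots,l-1$, and choose $I$ with $W(p^l)=W_I(p^l)$. Suppose that $I\ne\{1{:}m\}$. Then the sweep has a last iteration $j$ with $I^j\not\subset I$. Its later iterations do not change $W_I$, so (3.7) gives

$$W(p^l)=W_I(p^{j+1})\ge W(p^j)+\beta_0\ge W(p^h)+\beta_0.$$

By (3.6), the total increase of $W$ is at most $q^*-q(p^1)+1$. Hence, if $N_k$ exceeds the stated bound, some sweep ends at a point $p^l$, $l\le k$, with $I=\{1{:}m\}$. Then $q(p^k)\ge W(p^k)\ge W(p^l)=q^*-\beta$. ∎

We say that a run *converges* if $x^k\to x^*$ and $q(p^k)\to f(x^*)$. Our main result follows.

**Theorem 3.8.** *Let Assumptions 2.2 and 2.6 hold.*

(a) *For all $\alpha\in\mathbb R$ and $\eta>0$ there exist $\bar\varepsilon>0$ and $N$, depending only on $f,A,b,\theta,\kappa,\alpha,\eta$, with the following property. Every run with $q(p^1)\ge\alpha$ and $\sup_k\varepsilon_k\le\bar\varepsilon$ satisfies $q(p^k)\ge q(p^1)-\eta$ for all $k$, and*

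$$|x^k-x^*|\le\eta,\qquad0\le f(x^*)-q(p^k)\le\eta\qquad\text{whenever }N_k\ge N.$$

(b) *If $\varepsilon_k\to0$, then either the run converges or $q(p^k)\to-\infty$. It converges if, in addition, $q(p^1)\ge\alpha$ and $\sup_k\varepsilon_k$ is at most the threshold in (a) for $\alpha$ and $\eta=1$.*

(c) *For a convergent run, all limit points of $\{p^k\}$ are dual optimal. If also $A\hat x<b$ for some $\hat x\in C_f$, then $\{p^k\}$ is bounded.*

*Proof.* (a) By Lemma 3.3, there is $\beta\in(0,\min\{1,\eta\}]$ such that $|x(p)-x^*|\le\eta$ on $L(q^*-\beta)$. Apply Proposition 3.7 with $S=L(\alpha-2)$, which has a modulus by Lemmas 2.4 and 3.1.

(b) If $q(p^k)\not\to-\infty$, then for some $\alpha'$ we have $q(p^k)\ge\alpha'$ infinitely often. Given $\eta>0$, apply (a) to the tail of the run that begins at a sufficiently late such index. Since $\eta$ is arbitrary, the run converges. Under the additional hypothesis, (a) gives $q(p^k)\ge\alpha-1$ for all $k$.

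(c) Use the upper semicontinuity of $q$ and the inequality $\langle p^k,b-A\hat x\rangle\le f(\hat x)-q(p^k)$. ∎

## 4 Convergence with large initial errors

We next ask when the threshold can be dropped.

**Theorem 4.1.** *Let Assumptions 2.2 and 2.6 hold, and let $\varepsilon_k\to0$. The run converges if and only if the set $\{p^k\}$ is tame. In particular, it converges in each of the following cases:*

(a) *$f$ is a B-function that is D-continuous at all points of $C_f$, and $\{x^k\}$ lies in a compact subset of $C_f$ (for instance, $C_f$ is compact);*

(b) *condition (B) holds and $\sum_k\varepsilon_k<\infty$.*

*Proof.* A convergent run lies in a level set, so it is tame. Conversely, let $S=\{p^k\}$ be tame. For each $\beta\in(0,1]$, Proposition 3.7 applies to a tail of the run. Hence $q(p^k)\to q^*$, and $x^k\to x^*$ by Lemma 3.3. Case (a) now follows from Lemma 2.4(c).

In case (b), fix $z\in X\cap\operatorname{ri}C_f$ and put

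$$\Delta(p)=1+f(z)-q(p),\qquad Mp=(\Pi A^Tp,\ \langle p,b-Az\rangle).$$

Below, $C$ denotes various constants independent of $k$. By (A.2) and (A.3) of the Appendix, $q(p)$ depends only on $Mp$, and $|Mp|\le C\Delta(p)$ on $P\cap\Omega$.

Suppose that $\Delta(p^{k+1})>\Delta(p^k)$. Hoffman's bound gives $p'\in P_{I^k}(p^k)$ with $Mp'=Mp^k$ and

$$|p'-p^{k+1}|\le C|Mp^k-Mp^{k+1}|\le C\Delta(p^{k+1}).$$

Since $q(p')=q(p^k)$, Lemma 3.4 yields

$$(1-C\varepsilon_k)\Delta(p^{k+1})\le\Delta(p^k).$$

This inequality is trivial for the other steps. Summability now implies that $\{\Delta(p^k)\}$ is bounded, so Theorem 3.8(b) applies. ∎

For continuous Legendre functions with a compact domain, D-continuity at all points holds exactly when the domain is a polytope [Pau23].

Tameness can also be enforced by expanding truncations, a device from stochastic approximation [ChZ86]. Let $S_1\subset S_2\subset\cdots$ be tame sets that contain $p^1$ and eventually contain $L(q(p^1)-1)$. Lemma 2.4 supplies such sets, and those in its parts (b) and (c) do not involve $b$. Start with $j=1$. Whenever Step 2 produces $p^{k+1}\notin S_j$, reset $p^{k+1}=p^1$ and increase $j$ by 1.

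**Corollary 4.2.** *Let Assumptions 2.2 and 2.6 hold, and let $\varepsilon_k\to0$. Then the modified method makes finitely many resets and converges.*

*Proof.* Suppose there are infinitely many resets. After a sufficiently late one, $S_j\supset L(q(p^1)-1)$, and all errors are below the threshold of Theorem 3.8(a) for $\alpha=q(p^1)$ and $\eta=1$. No further reset can then occur, a contradiction. Hence a tail of the sequence is a run in one tame set, and Theorem 4.1 applies. ∎

The unmodified method does need a threshold. The next example also shows that Theorem 4.1(b) fails if summability is weakened to $\sum_k\varepsilon_k^s<\infty$ for all $s>1$. Its iterates circle nearly square level sets, as in an example of [BoP22], but here the errors drive them outward.

**Example 4.3.** Define convex $C^1$ functions $F$ and $\chi$ on $\mathbb R$ by

$$F(t)=t\ln t,\quad\chi(t)=-\sqrt t\quad(t\ge1);\qquad F(t)=t-1,\quad\chi(t)=-\frac{t+1}2\quad(t\le1).$$

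Let $J(y_1,y_2)=(y_2,-y_1)$, and put

$$h(y)=F(y_2)+\chi(2y_2-y_1),\qquad H(y)=\ln\sum_{s=0}^3\exp h(J^sy),\qquad f=H^*.$$

The function $H$ is convex, $C^1$ and invariant under $J$. It grows superlinearly, because $H(y)\ge F(|y|_\infty)+\chi(3|y|_\infty)$. Hence $f$ is finite, strictly convex and cofinite. Any such function is a B-function that is D-continuous everywhere [Kiw97, Lemma 7.3]. Take $b=0$ and $a^i=-J^i(1,0)$, $i=1{:}4$. Then $X=\{0\}$, and both (A) and (B) hold.

Choose a large $\rho_1$ and set

$$\rho_{k+1}=\rho_k+\frac{\sqrt{\rho_k}}{2\ln\rho_k},\qquad z^k=(\rho_{k+1},\rho_k).$$

Then $\rho_k\to\infty$. We have $h(z^k)\ge F(\rho_k)-\sqrt{\rho_k}$, whereas $h(Jz^k)$ and $h(J^2z^k)$ are $O(\rho_k)$. Moreover,

$$h(J^3z^k)=F(\rho_{k+1})-\sqrt{2\rho_{k+1}+\rho_k}\le F(\rho_k)+\big(\tfrac12-\sqrt3+o(1)\big)\sqrt{\rho_k}.$$

So, for large $\rho_1$, the value $h(z^k)$ exceeds the other three by at least $\sqrt{\rho_k}/5$. All four gradients are $O(\ln\rho_k)$. Therefore

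$$\nabla H(z^k)=\nabla h(z^k)+O\big(e^{-\sqrt{\rho_k}/5}\ln\rho_k\big)=\big(O(\rho_k^{-1/2}),\ \ln\rho_k+O(1)\big).$$

Let $y^k=J^kz^k$, and let $i_k\equiv k+1\pmod 4$. Then $y^{k+1}-y^k=-(\rho_k+\rho_{k+2})a^{i_k}$. Choose $p^1\ge0$ with $-A^Tp^1=y^1$, and put $p^{k+1}=p^k+(\rho_k+\rho_{k+2})e^{i_k}$. This gives

$$x^k=J^k\nabla H(z^k),\qquad r_{i_k}(p^{k+1})=-\partial_1H(z^{k+1}).$$

We obtain a cyclic run of single-coordinate steps (E) with $\varepsilon_k=O(\rho_k^{-1/2})$ and $|x^k|\to\infty$.

Since $\sqrt{\rho_{k+1}}-\sqrt{\rho_k}\sim1/(4\ln\rho_k)$, we first get $\rho_k=O(k^2)$, and then $\rho_k^{-1/2}=O((\ln k)/k)$. Thus $\varepsilon_k=O((\ln k)/k)$. Increasing $\rho_1$ makes $\sup_k\varepsilon_k$ arbitrarily small, so the threshold in Theorem 3.8 must in general depend on $\alpha$.

## 5 Linear convergence under a regularity condition

The constants of §3 depend on $q$ only through a modulus. A rate therefore follows if one modulus serves at all scales. As in [LuT92], Hoffman's bound handles the possible nonuniqueness of the multipliers.

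**Theorem 5.1.** *Let Assumptions 2.2 and 2.6 hold. Suppose that $f$ is finite and differentiable near $x^*$, and that $\nabla f$ is Lipschitz and strongly monotone there. For every $\alpha$ there exist $\bar\varepsilon>0$, $C$ and $\lambda\in(0,1)$ with the following property. Every run with $q(p^1)\ge\alpha$ and $\varepsilon:=\sup_k\varepsilon_k\le\bar\varepsilon$ satisfies*

$$|x^k-x^*|+\big(f(x^*)-q(p^k)\big)^{1/2}\le C(\lambda^{N_k}+\varepsilon)\qquad\forall k.$$

*Proof.* Let $K$ be the set of constraints active at $x^*$. The *reduced problem* keeps only these constraints. Its dual function is the restriction of $q$ to vectors supported in $K$. Since $x^*\in\operatorname{int}C_f$, there is a Kuhn–Tucker vector, so the reduced dual also has optimal value $q^*$.

*A uniform modulus.* Suppose that $K\ne\emptyset$, and work in the reduced problem, where $Ax^*=b$. Below, $C_1,\dots,C_4$ and a small $s_0\in(0,1]$ depend only on the problem. Let $0<s\le s_0$ and $p\in L(q^*-3s^2)$.

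By Lemma 3.3, $x(p)$ is close to $x^*$. Since $D(x^*,p)=q^*-q(p)$, local strong convexity gives

$$|x(p)-x^*|\le C_1s. \tag{5.1}$$

The map $\nabla f^*$ is continuous near $\nabla f(x^*)$, so it is Lipschitz there by the strong monotonicity of $\nabla f$. Also, $-A^Tp=\nabla f(x(p))$ is close to $\nabla f(x^*)$. Hence

$$|d|\le1/C_2\ \Longrightarrow\ p+d\in\Omega\ \text{ and }\ |r(p+d)-r(p)|_\infty\le C_2|d|. \tag{5.2}$$

Fix $I\subset K$ and put $\rho=R_I(p)$. By (5.1), $\rho\le|r(p)|_\infty=O(s)$. Consider the system $\langle a^i,z\rangle\le b_i$, $i\in I$, with equality required when $p_i>\rho$. It is solved by $x^*$, and $x(p)$ violates it by at most $\rho$. Hoffman's bound gives a solution $z$ with $|z-x(p)|\le C_3\rho$. Then $|z-x^*|=O(s)$, and $D(z,p)=O(\rho^2)$ because $\nabla f$ is locally Lipschitz. Only indices with $p_i\le\rho$ contribute to the sum in (3.3). Therefore

$$G_I(p)\le C_4\,s\,R_I(p). \tag{5.3}$$

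Now put $q_s(p)=s^{-2}q(sp)$. This scaling divides gains by $s^2$, and divides gradients and residuals by $s$. By (5.2) and (5.3), the set of $p\in P$ with $sp\in L(q^*-3s^2)$ has, with respect to $q_s$, the modulus

$$\psi(\gamma)=\frac{\min\{\gamma,1\}}{\max\{C_2,C_4\}},$$

which does not depend on $s$. Moreover, if $\{p^k\}$ is a run for $q$, then $\{p^k/s\}$ is a run for $q_s$ with errors $\xi^k/s$.

Proposition 3.7 with $\beta=1/4$ thus gives $\varepsilon'>0$ and an integer $N'\ge1$, both independent of $s$, with the following property.

(∗) If an iterate of the reduced problem has $q^*-q(p^k)\le s^2$, and $\varepsilon\le\varepsilon's$, then the gap is at most $s^2/4$ after $N'$ further sweeps and at all later iterations.

*Removal of the inactive constraints.* Return to the full problem. Take $\bar\varepsilon$ and $N$ from Theorem 3.8(a) for a small $\eta\le s_0^2$, and decrease $\bar\varepsilon$ so that $\bar\varepsilon\le\eta$.

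If $N_k\ge N$ and $i\notin K$, both $\tilde r_i^k(p^k)$ and $\tilde r_i^k(p^{k+1})$ lie within $(|a^i|+1)\eta$ of the negative number $\langle a^i,x^*\rangle-b_i$. For small $\eta$ this rules out (2.2). So any such iteration with $i\in I^k$ satisfies (E) and sets $p_i^{k+1}=0$.

After $N+1$ sweeps, therefore, we have a run for the reduced problem with gap at most $s_0^2$; iterations whose blocks miss $K$ change nothing and are discarded. If $K=\emptyset$, then $p^k=0$ is optimal from that point on.

*The rate.* If $K\neq\emptyset$, apply (∗) with $s=s_0,s_0/2,\dots$ for as long as $\varepsilon\le\varepsilon's$. For every $j\ge0$ this gives

$$\big(q^*-q(p^k)\big)^{1/2}\le\max\{2^{-j}s_0,\ \varepsilon/\varepsilon'\}\qquad\text{whenever }N_k\ge N+1+jN'.$$

Together with (5.1), this proves the estimate for $N_k\ge N+1$, with $\lambda=2^{-1/N'}$. The earlier iterates lie in the tame set $L(\alpha-1)$, on which $x(\cdot)$ is bounded. Enlarging $C$ covers them. ∎

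The order $\varepsilon$ cannot be improved. For $f(x)=(x-1)^2/2$ with the constraint $x\le0$, a step (E) with error $\xi^k=\varepsilon<1$ gives $x^{k+1}=\varepsilon$.

## 6 Additional remarks

The D-continuity requirement in (A) cannot simply be deleted, however fast the errors decay.

**Example 6.1.** Let $f(x)=-(1-|x|^2)^{1/2}$ on the closed unit disk in $\mathbb R^2$, and $f=\infty$ elsewhere. This is a B-function [Kiw97, Examples 2.7]. Take $A$ to be minus the identity matrix and $b=(-1,0)$. Then $X=\{(1,0)\}$, and

$$x(p)=\frac{p}{(1+|p|^2)^{1/2}},\qquad q(p)=p_1-(1+|p|^2)^{1/2}.$$

Choose integers $0=\nu_0<\nu_1<\cdots$. Starting from the origin, move from $(\nu_{j-1}^3,\nu_{j-1}^2)$ to $(\nu_j^3,\nu_{j-1}^2)$, and then to $(\nu_j^3,\nu_j^2)$. Both steps satisfy (E) with errors at most $1/\nu_j$. The errors can thus be kept below any prescribed positive sequence. Nevertheless $q(\nu_j^3,\nu_j^2)\sim-\nu_j/2\to-\infty$.

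In this example $x^k$ still converges. We have not determined whether primal convergence always survives small vanishing errors in this degenerate case.

Equality constraints can be written as pairs of inequalities, since neither (A) nor (B) requires Slater's condition. The two members of a pair may be relaxed together by a step (E).

Condition (E) includes the exact block maximization (8.11) of [Kiw97]. The inexact block rule (8.1) of that paper is not treated here.

The threshold (3.5) and the sweep bound of Proposition 3.7 are explicit in terms of a modulus. For a general B-function, however, Lemma 3.1 gives only the existence of one.

## A Appendix

*Proof of Lemma 2.4.* We treat B-functions first. The function $D(\cdot,p)$ is nonnegative, vanishes at $x(p)$, and differs from $f$ by an affine function. Hence, for $z\in C_f$, $p\in\Omega$ and $\tau\in(0,1)$,

$$(1-\tau)f(z)+\tau f(x(p))-f\big((1-\tau)z+\tau x(p)\big)\le(1-\tau)D(z,p). \tag{A.1}$$

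The next two claims are close to [Kiw97, Lemmas 3.2, 3.3] and [TsB91, Lemma 2].

*Claim 1. If $D(z,\cdot)$ is bounded on a subset of $\Omega$, then $|x(\cdot)|$ and $f(x(\cdot))$ are bounded above on that subset.*

The bound on $|x(\cdot)|$ follows from Definition 2.1(c). By continuity at $z$, a single small $\tau>0$ then gives $f((1-\tau)z+\tau x(p))\le f(z)+1$ on the subset. Now (A.1) bounds $f(x(p))$. Since $f$ is closed, all limit points of these $x(p)$ belong to $C_f$.

*Claim 2. If $x(p^\nu)\to\bar x\in C_f$ and $D(\bar x,p^\nu)\to0$, then Definition 2.3(ii) holds.*

Suppose that it fails for some $d^\nu\to0$. The map $x(\cdot)$ is continuous on $\Omega$, and its norm tends to infinity at the boundary of $\Omega$. Hence, for some $\eta>0$ and along a subsequence, the segment from $p^\nu$ to $p^\nu+d^\nu$ has a first point $u^\nu\in\Omega$ with $|x(u^\nu)-\bar x|=\eta$.

The gradient of $D(\bar x,\cdot)$ is $A(\bar x-x(\cdot))$, which is uniformly bounded on the segments $[p^\nu,u^\nu]$. Thus $D(\bar x,u^\nu)\to0$. By Claim 1, we may assume that $x(u^\nu)\to x'\in C_f$, where $x'\ne\bar x$. Apply (A.1) with $z=\bar x$, $p=u^\nu$ and $\tau=1/2$. Continuity gives

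$$\tfrac12f(\bar x)+\tfrac12f(x')\le f\big(\tfrac12\bar x+\tfrac12x'\big),$$

which contradicts strict convexity. This proves Claim 2.

For $z\in X$, (2.1) gives $D(z,p)\le f(z)-\alpha$ on $L(\alpha)$. By Claim 1, every sequence in $L(\alpha)$ has a subsequence with $x(p^\nu)\to\bar x\in C_f$. If $X$ contains a point $z\ne\bar x$, then $D(\bar x,p^\nu)\to0$ by Definition 2.1(d). Otherwise $X=\{\bar x\}$, and under (A) the same limit follows from D-continuity. With Claim 2, this proves (a) under (A).

For (c), the set $\{x:|x|\le j,\ f(x)\le j\}$ is a compact subset of $C_f$. D-continuity and Claim 2 give tameness, and Claim 1 gives the inclusion of the level sets.

Now assume (B). Fix $z\in X\cap\operatorname{ri}C_f$ and put

$$g(y)=f(z)+f^*(y)-\langle y,z\rangle=\sup_{x\in C_f}\{\langle y,x-z\rangle-f(x)+f(z)\}.$$

Since $f$ is bounded on a relative neighborhood of $z$, there are $\delta>0$ and $C$ such that

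$$g(y)=g(\Pi y)\ge\max\{0,\ \delta|\Pi y|-C\}. \tag{A.2}$$

In particular, $p\in\Omega$ if and only if $-\Pi A^Tp\in C_{f^*}$, and then $x(p)=\nabla f^*(-\Pi A^Tp)$. Moreover,

$$f(z)-q(p)=g(-\Pi A^Tp)+\langle p,b-Az\rangle, \tag{A.3}$$

and the last term is nonnegative on $P$. For $p\in L(\alpha)$, the vector $-\Pi A^Tp$ therefore lies in the compact set $\{y=\Pi y:g(y)\le f(z)-\alpha\}$. This set is contained in the open set $C_{f^*}$, so $\nabla f^*$ is bounded on it. This proves the inclusion asserted in (b).

Finally, take a sequence in one of the sets in (b). Pass to a subsequence with $y^\nu:=-\Pi A^Tp^\nu\to\bar y$. The gradients $\nabla f^*(y^\nu)$ are bounded, so $\bar y\in\operatorname{int}C_{f^*}$ by essential smoothness. With $\bar x=\nabla f^*(\bar y)$, Definition 2.3(ii) follows from the continuity of $\nabla f^*$. Also,

$$D(\bar x,p^\nu)=f(\bar x)-f(z)+g(y^\nu)-\langle y^\nu,\bar x-z\rangle\ \to\ f(\bar x)+f^*(\bar y)-\langle\bar y,\bar x\rangle=0.$$

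This proves (b), and hence (a) under (B). ∎
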